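\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{{\bf E}\,}
\newcommand{\PP}{{\bf P}}
\newcommand{\R}{{\bf R}}
\newcommand{\FF}{{\cal F}}
\newcommand{\LL}{{\cal L}}
\newcommand{\MM}{{\cal M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\med}{\operatorname*{med}}
\newcommand{\cqfd}{\hfill$\blacksquare$\medbreak}

\title{On the Infimum of Some Random Dirichlet Polynomials\\
and the Erd\H os Discrepancy Problem with Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(\xi_k)$ be i.i.d., non-constant and square integrable. We prove that almost surely,
for all large $N$, every sequence $a$ of signs or of unit vectors satisfies
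$\max_{mn\le N}\|\sum_{k\le n}\xi_k a(mk)\|\ge c\log N$. This is the rate that Erd\H os
conjectured for signs when $\xi_k\equiv1$. The bound holds at most endpoints $n$ of one
progression. For Rademacher weights this stronger form is optimal: a completely
multiplicative function keeps the sums $O(\log N)$ at most primes and at a fifth of all
integers. For $D_n(t)=\sum_{k\le n}\e_kd(k)k^{-it}$, with multiplicative weights of divisor
type and $d(p)=\kappa$, we find the exact order of $\inf_t\med_{p\le N}|D_p(t)|$. It changes
form at $\kappa=e$. Finally, under a monotonicity assumption, we determine which sparse random
sets force unbounded discrepancy. This answers a question of Frantzikinakis.
\end{abstract}

\section{Introduction}

Let $\{d(k),k\ge1\}$ be positive weights and $\{\e_k,k\ge1\}$ independent Rademacher
variables. We deal with the random Dirichlet polynomials
$$
D_n(t)=\sum_{k=1}^n\e_k\,d(k)\,k^{-it}.
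$$
Write $\MM$ for the group of completely multiplicative functions of modulus one. Following
Bohr, one deduces from Kronecker's theorem that the functions $k\mapsto k^{-it}$, $t\in\R$, are
dense in $\MM$ for pointwise convergence. An extremal problem in $t$ is therefore an extremal
problem over $\MM$. Below, $p$ is always a prime, $\pi(N)$ counts the primes up to $N$, and
$\omega(k)$ counts the distinct prime factors of $k$.

The order of the largest values of $D_N$ is known. For $d\equiv1$, Hal\'asz found that the
expected supremum is of order $N/\log N$; see Queff\'elec \cite{Q}, and \cite{LW1,W} for
extensions. Lifshits and Weber \cite[Theorem 1]{LW2} considered weights such that
\begin{equation}\label{basic}
d(kp^j)\le C\,d(k)\,j^H\qquad\hbox{for all }k,j\ge1\hbox{ and all }p .
\end{equation}
They proved that if also $\sum_{k\le N}d(k)^2\le CN^{1+2b}$ with $b<(\sqrt5-1)/4$, then
\begin{equation}\label{LW}
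\E\sup_{t\in\R}|D_N(t)|\le C\,\frac N{\log N}.
\end{equation}

We study the opposite extreme: how small can a single choice of $t$ make the partial sums
$D_1(t),\dots,D_N(t)$? This is the multiplicative case of a more general question. Given random
variables $\xi_k$ and an arbitrary sequence $a$ of unit vectors in a Hilbert space, how small can
the sums
$$
S_m(n)=\sum_{k=1}^n\xi_k\,d(k)\,a(mk),\qquad mn\le N,
$$
be? The sequence $a$ is chosen after the $\xi_k$ are known.

For $\xi_kd(k)\equiv1$ this is the Erd\H os discrepancy problem. Tao \cite{T} proved that these
sums are unbounded. Erd\H os \cite{E1,E2} had conjectured more, namely that
$\max_{mn\le N}|S_m(n)|\ge c\log N$ for every sequence of signs. Frantzikinakis
\cite[Theorems 1.7 and 1.8]{F} proved almost sure unboundedness for Rademacher weights and for
some other independent weights. His results give no rate. Their proofs average $m$ over a
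multiplicative F\o lner set, so that $m$ is very much larger than $n$.

In this work we obtain the rate $\log N$ for random weights, and we find how it depends on $d$.
We assume throughout that
\begin{equation}\label{hyp}
d\hbox{ is multiplicative, satisfies (\ref{basic}), and }\ d(p^j)\ge d(p)=\kappa>0
\ \hbox{ for all }p\hbox{ and }j\ge1 .
\end{equation}
The relevant characteristic of the weights turns out to be
$$
\Delta(N)=
\begin{cases}
(\log N)^{\kappa^2}, & 0<\kappa\le e,\\[2pt]
(\log N)^{e\kappa\log\kappa}\,(\log\log N)^{-\frac12\log\kappa}, & \kappa>e .
\end{cases}
$$

{\bf Example 1.} For $d\equiv1$ we have $\Delta(N)=\log N$.
\medskip

{\bf Example 2.} For the divisor function, $\Delta(N)=\log^4N$. For the number of ordered
factorizations into three factors, $\kappa=3>e$. The exponent of $\log N$ is then
$3e\log3=8.959\ldots$ and not $9$.

\begin{thm}\label{t1}
Assume $(\ref{hyp})$ and let $0<\delta<1$.

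a) Lower bound. Let $(\xi_k)$ be i.i.d.\ complex random variables, square integrable and not
a.s.\ constant. There is $c>0$, depending on $\delta$, $d$ and the law of $\xi_1$, such that almost
surely the following holds for all large $N$. For all unit vectors $a(1),\dots,a(N)$ in a Hilbert
space there is $m\le N^{1/10}$ such that
$$
\|S_m(n)\|\ge c\,\Delta(N)
$$
for a proportion at least $1-\delta$ of the integers $n\le N/m$, and for a proportion at least
$1-\delta$ of the primes $n\le N/m$. If $\xi_k=\e_k$, then for the sequences $a(k)=k^{-it}$,
$t\in\R$, one may take $m=1$.

b) Upper bound. There are a random completely multiplicative function $f$ with values $\pm1$, and
a constant $C$ depending on $\delta$ and $d$, such that almost surely, for all large $N$,
\begin{equation}\label{upper}
\Big|\sum_{k\le n}\e_kd(k)f(k)\Big|\le C\,\Delta(N)
\end{equation}
for a proportion at least $1-\delta$ of the primes $n\le N$, and for at least $N/5$ integers
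$n\le N$. If $\kappa\ge1$ and the Riemann hypothesis holds, $N/5$ may be replaced by $(1-\delta)N$.
\end{thm}

When $a=f$ we have $|S_m(n)|=|S_1(n)|$ for all $m$. So part b) shows, unconditionally, that for
Rademacher weights $\Delta(N)$ cannot be replaced in part a) by a function of larger order.

\begin{cor}\label{c2}
Assume $(\ref{hyp})$ and let $(\xi_k)$ be as in Theorem \ref{t1}. There are constants $c,C>0$ such
that almost surely, for all large $N$,
\begin{equation}\label{erdos}
\inf_a\ \max_{mn\le N}\Big\|\sum_{k\le n}\xi_k\,a(mk)\Big\|\ge c\log N,
\end{equation}
the infimum being over all sequences of unit vectors, and
\begin{equation}\label{median}
c\,\Delta(N)\le\inf_{t\in\R}\ \med_{p\le N}|D_p(t)|\le C\,\Delta(N),
\end{equation}
where $\med$ denotes a median.
\end{cor}

Indeed, (\ref{erdos}) is the case $d\equiv1$ of part a). For (\ref{median}), take $\delta=1/3$ and
approximate $f$ on $[1,N]$ by a function $k^{-it}$.

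\begin{rem}\rm
The $\xi_k$ need not be centered. Thus (\ref{erdos}) holds for the original sums of Erd\H os once
each index $k$ has been deleted, independently, with any fixed probability in $(0,1)$. Some
randomness is needed: for $\xi_k\equiv1$ there are unit vectors with discrepancy
$O(\sqrt{\log N})$, see \cite[Example 1.5]{T}. We prove nothing about the unweighted problem. We
also leave open whether the maximum in (\ref{erdos}), as opposed to the typical value, can be as
small as $O(\log N)$.
\end{rem}

\begin{rem}\rm
For $\kappa\le e$, $\Delta(N)$ has the order of the variance $\sum_{k\le N}d(k)^2$ divided by the
bound (\ref{LW}) for the supremum. For $\kappa>e$ it is smaller, because the variance then comes
from weights too rare to affect a typical partial sum. A plain counting argument does not reach
$\Delta(N)$. For $d\equiv1$, a union bound over the $2^{\pi(N)}$ completely multiplicative sign
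patterns gives only $\sqrt{\log N}$, and it says nothing about general sequences.
\end{rem}

\begin{rem}\rm
There is a consequence in the spirit of the Dvoretzky--Erd\H os theorem \cite{DE} on random power
series. Let $c_k$ decrease to $0$ with $\limsup c_k\Delta(k)>0$. Then almost surely
$\sum\e_kc_kd(k)\chi(k)$ diverges for \emph{every} $\chi\in\MM$. Indeed, by Kronecker's lemma,
convergence would give $c_N\max_{n\le N}|\sum_{k\le n}\e_kd(k)\chi(k)|\to0$, which contradicts
part a).
\end{rem}

Sparse random sets of indices are treated separately, in Section 3.

\section{Proof of Theorem \ref{t1}.}

For the lower bound we look at increments of the sums over short intervals. For a fixed sequence
$a$ they are seldom small, and the task is to make this uniform in $a$. Symmetrization and the
contraction principle reduce it to a bound for the supremum of a linear process. For
$a(k)=k^{-it}$ that bound is (\ref{LW}). For general $a$ we need two further ideas. The first is a
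system of weights on the differences $m$, which gives a substitute for (\ref{LW}). The second is
that, inside a short window, progressions with different $m$ involve different variables $\xi_k$.
The upper bound comes from a greedy choice of the values $f(p)$.

Constants $C$ and implied constants depend only on $d$ and on the law of $\xi_1$. The integer $N$
is large in terms of all parameters. Put
$$
\Delta=\Delta(N),\qquad \ell=\log\log N,\qquad \theta_j=e^{-\ell}\ell^j/j! .
$$
By (\ref{hyp}), $\kappa^{\omega(k)}\le d(k)\le Ck^{1/20}$.

If $\kappa>e$, then $\Delta=\kappa^{e\kappa\ell-\frac12\log\ell}$. For an integer
$j=e\kappa\ell-\frac12\log\ell-s$ with $|s|\le\ell^{1/3}$, Stirling's formula gives
$(\kappa\ell)^j/j!\asymp e^s$, that is,
\begin{equation}\label{stirling}
\kappa^j\,\theta_j\log N\asymp(\Delta/\kappa^j)^{1/\log\kappa}.
\end{equation}

We shall also use the sieve bound of Bombieri and Davenport, see \cite[Theorem 3.11]{HR}.
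Uniformly in even $h\neq0$, at most $(4+o(1))\mathfrak S(h)K/\log^2K$ primes $p\le K$ have $p+h$
prime. Here $\mathfrak S$ is the twin prime singular series, whose mean value is $1$. Expanding
the square, we get for integers $L\le(\log K)^{O(1)}$ with $L/\log K\to\infty$,
\begin{equation}\label{sieve}
\sum_{-L<x\le K}\big(\pi(x+L)-\pi(x)\big)^2\le(4+o(1))\frac{KL^2}{\log^2K}.
\end{equation}

\medskip
{\bf Proof of the lower bound.} We may assume that $\E|\xi_1|^2=1$ and that the Hilbert space is
${\bf C}^N$. Put $y=N^{1/100}$. Let $\lambda$ be the multiplicative function supported on
squarefree integers with
$$
\lambda(p)=\min\Big\{p^{1/4},\Big(\frac{\log y}{\log p}\Big)^{1/2}\Big\}\quad(p\le y),
\qquad\lambda(p)=0\quad(p>y).
$$
Define
$$
Z=\sum_{m\le N^{1/10}}\frac{\lambda(m)}m,\qquad
w(n)=\Big(\sum_{m|n}\lambda(m)^2d(n/m)^2\Big)^{1/2}.
$$

\begin{lem}\label{lw}
We have $\sum_{n\le N}w(n)\le CZN/\log N$.
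\end{lem}

{\bf Proof.} Let $\Pi=\prod_{p\le y}(1+\lambda(p)/p)$. By Mertens' theorem,
$\sum_{p\le y}\sqrt{\log p}/p\sim2\sqrt{\log y}$. Under the probability distribution
$\lambda(m)/(m\Pi)$, the mean of $\log m$ is therefore at most
$$
\sum_{p\le y}\frac{\lambda(p)\log p}p\le(2+o(1))\log y .
$$
Since $N^{1/10}=y^{10}$, Markov's inequality gives $Z\ge\Pi/2$. As $\sum\lambda(p)^2/p^2\le C$, it
follows that $\exp\big(\sum_{p\le y}\lambda(p)/p\big)\le CZ$. The same estimate of Mertens gives
$$
\sum_{p\le y}\frac1{p\lambda(p)}\le\sum_pp^{-5/4}
+\sum_{p\le y}\frac{\sqrt{\log p}}{p\sqrt{\log y}}\le C.
$$

The function $w$ is multiplicative, with $w(p)=(\lambda(p)^2+\kappa^2)^{1/2}$ and
$w(p^j)\le Cp^{1/4}j^H$. Let $v$ be multiplicative, with $v(p)=\max\{w(p)-1,0\}$ and
$v(p^j)=w(p^j)$ for $j\ge2$. Then $w(n)\le\sum_{q|n}v(q)$. We have
$v(p)\le\lambda(p)-1+\kappa^2/\lambda(p)$ for $p\le y$, and $v(p)\le\kappa$ for $p>y$. Hence
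$$
\sum_{n\le N}w(n)\le N\prod_{p\le N}\Big(1+\frac{v(p)}p+\frac C{p^{7/4}}\Big)
\le CN\exp\Big(\sum_{p\le y}\frac{\lambda(p)-1}p\Big)\le\frac{CZN}{\log N}.
$$
\cqfd

Let $V>0$. For an interval of integers $I\subset[1,N/m]$ put
$$
\Phi_{m,I}(a)=\exp\Big(-\frac1{2V^2}\Big\|\sum_{k\in I}\xi_kd(k)a(mk)\Big\|^2\Big).
$$
In $\E\Phi_{m,I}(a)$ the sequence $a$ is always held fixed. Let $g$ be a random vector in
${\bf C}^N$, independent of $(\xi_k)$, whose $2N$ real coordinates are independent
${\cal N}(0,1)$ variables. Put $b_g(n)=\langle a(n),g\rangle$. Then $\E|b_g(n)|^2=2$ and
\begin{equation}\label{gauss}
\Phi_{m,I}(a)={\bf E}_g\cos X_{m,I}(b_g),\qquad\hbox{where}\quad
X_{m,I}(b)=\frac1V\re\sum_{k\in I}\xi_kd(k)b(mk).
\end{equation}

\begin{prop}\label{unif}
Let $J\ge1$. Let $\FF$ be a non-random family of pairs $(m,I)$, where $m\le N^{1/10}$ and
$I\subset[1,N/m]$ is a non-empty interval. Assume that the intervals attached to the same $m$ are
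disjoint. Then, with probability at least $1-\exp(-N^{1/5})$, all sequences $a$ of unit vectors
satisfy
$$
\sum_{(m,I)\in\FF}\lambda(m)\big(\Phi_{m,I}(a)-\E\Phi_{m,I}(a)\big)
\le\frac{CJZN}{V\log N}+\frac4{J^2}\sum_{(m,I)\in\FF}\lambda(m)+2N^{9/10}.
$$
\end{prop}

{\bf Proof.} Cut $(N^{3/4},N]$ into at most $N^{1/2}$ windows $W$ of length at most $N^{1/2}$. Let
$\FF_W$ consist of the pairs with $mI\subset W$. For each $m$, at most $2N^{3/4}$ pairs belong to
no $\FF_W$. Since $\lambda(m)\le m^{1/4}$, all such pairs together contribute at most $N^{9/10}$.

Fix $W$. The intervals occurring in $\FF_W$ are pairwise disjoint, even for different $m$. Indeed,
if $mk$ and $m'k$ lie in $W$ and $m\ne m'$, then $k\le N^{1/2}$. This is impossible, since
$k>N^{3/4}/m\ge N^{13/20}$. So the processes $X_{m,I}$, $(m,I)\in\FF_W$, are independent.

Let ${\cal B}$ be the set of complex sequences on $W$ with
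$\sum_Ww(n)|b(n)|^2\le J^2\sum_Ww(n)$, and let
$$
U_W=\sup_{b\in{\cal B}}\sum_{(m,I)\in\FF_W}\lambda(m)\big(\cos X_{m,I}(b)-\E\cos X_{m,I}(b)\big).
$$
The choice $b=0$ shows that $U_W\ge0$. Take new independent Rademacher variables $\e'_{m,I}$. By
symmetrization and the contraction principle for Lipschitz maps \cite[Theorem 4.12]{LT},
$$
\E U_W\le2\,\E\sup_{b\in{\cal B}}\sum_{\FF_W}\lambda(m)\e'_{m,I}X_{m,I}(b)
=\frac2V\,\E\sup_{b\in{\cal B}}\re\sum_{n\in W}b(n)Y_n .
$$
Here $Y_n$ is the sum of $\lambda(m)\e'_{m,I}\xi_{n/m}d(n/m)$ over the pairs in $\FF_W$ with
$n\in mI$. These pairs have distinct $m$, so $\E|Y_n|^2\le w(n)^2$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{EU}
\E U_W\le\frac{2J}V\Big(\sum_Ww(n)\Big)^{1/2}\,\E\Big(\sum_W\frac{|Y_n|^2}{w(n)}\Big)^{1/2}
\le\frac{2J}V\sum_{n\in W}w(n).
\end{equation}

Changing the vector $(\xi_k)_{k\in I}$ of one pair changes $U_W$ by at most $2\lambda(m)$. Moreover,
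$$
\sum_{\FF_W}4\lambda(m)^2\le\sum_{m\le N^{1/10}}4m^{1/2}\,\frac{2N^{1/2}}m\le N^{3/5}.
$$
By the bounded differences inequality \cite{M},
$\PP\{U_W>\E U_W+N^{2/5}\}\le\exp(-2N^{1/5})$. With the stated probability, none of these events
occurs.

Finally, for every $a$, Markov's inequality gives $\PP_g\{b_g\notin{\cal B}\}\le2/J^2$. By
(\ref{gauss}), the contribution of $\FF_W$ is thus at most $U_W+4J^{-2}\sum_{\FF_W}\lambda(m)$.
We sum over $W$ and use (\ref{EU}) and Lemma \ref{lw}.
\cqfd

The expectations are handled by an inequality of Kolmogorov--Rogozin type, which we prove by
Esseen's method. Put
$$
\Sigma(I)=\sum_{k\in I}\min\{1,d(k)^2/V^2\}.
$$

\begin{lem}\label{anti}
For all $a$, $m$ and $I$ we have $\E\Phi_{m,I}(a)\le C\,\Sigma(I)^{-1/2}$.
\end{lem}

{\bf Proof.} Write $t_k=d(k)/V$ and $s_k=\min\{1,t_k^2\}$. Choose $\eta_0\in(0,1)$ such that the
event $|\xi_1-\xi_2|\ge2\eta_0$ has probability at least $\eta_0$. Let $\zeta$ be independent of $g$,
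with the law of $(\xi_1-\xi_2)/2$ conditioned on this event. For complex $z$,
$$
\big|\E e^{i\re(\xi_1z)}\big|=\Big(1-2\,\E\sin^2\frac{\re((\xi_1-\xi_2)z)}2\Big)^{1/2}
\le\exp\big(-\eta_0\,{\bf E}_\zeta\sin^2\re(\zeta z)\big).
$$
We use (\ref{gauss}), and then Jensen's inequality with respect to $\zeta$ and to the weights
$s_k/\Sigma(I)$. This gives
$$
\E\Phi_{m,I}(a)\le{\bf E}_g\exp\Big(-\eta_0\sum_{k\in I}s_k\,{\bf E}_\zeta\,\Theta_k^2\Big)
\le\max_{k\in I}\E\exp\big(-\eta_0\Sigma(I)\,\Theta_k^2\big),
$$
where $\Theta_k=s_k^{-1/2}|\sin(t_k\re(\zeta b_g(mk)))|$. Given $\zeta$, the argument of the sine
is a centered normal variable with standard deviation $\tau=t_k|\zeta|$. The sine of such a
variable lies in $[-u,u]$ with probability at most $Cu/\min\{1,\tau\}$. Since
$\min\{1,\tau\}\ge\eta_0s_k^{1/2}$, we get $\PP\{\Theta_k\le u\}\le Cu$ for all $u>0$. The lemma
follows by integration.
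\cqfd

\begin{lem}\label{rich}
Let $\beta,\eta\in(0,1)$. There is $c>0$ with the following property. Put $V=c\Delta$,
$L=\lfloor\beta V\log N\rfloor$ and $B_i=((i-1)L,iL]$. For large $N$ and $N^{1/2}\le K\le N$, all but
at most $\eta K/L$ of the blocks $B_i$, $i\le K/L$, satisfy $\Sigma(B_i)\ge1/\eta$.
\end{lem}

{\bf Proof.} For $d\equiv1$ this is immediate, since $\Sigma(B_i)=L/V^2\sim\beta/c$.

In general we use a theorem of Goudout \cite[Th\'eor\`eme 1 and the remark after it]{G}. Let
$j/\log\log X$ stay in a compact subset of $(0,\infty)$, and let $\delta_j(X)$ be the proportion of
integers $k\le X$ with $\omega(k)=j$. The theorem says that for every $\eta'>0$ there is $A$ with
the following property. If $X\ge A$, $h\le X$ and $h\delta_j(X)\ge A$, then $(x,x+h]$ contains at
least $h\delta_j(X)/2$ such integers, for all $x\in(X,2X]$ outside a set of measure $\eta'X$.

By the Sathe--Selberg formula, $\delta_j(X)\asymp\theta_j$ for $N^{1/3}\le X\le N$ and
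$j\asymp\ell$. We take $h=L/2$, and note that a block contains $(x,x+h]$ for every $x$ in its first
half. Summing over dyadic ranges, we obtain a constant $A'=A'(\eta,\kappa)$ such that:

\smallskip
$(*)$ if $j\asymp\ell$ and $L\theta_j\ge A'$, then all but at most $\eta K/(2L)$ blocks contain
$\gg L\theta_j$ integers with $\omega(k)=j$.
\smallskip

{\bf Case 1.} $\kappa\le e$. Consider the integers $j$ between $\kappa^2\ell-2\sqrt\ell$ and
$\kappa^2\ell-\sqrt\ell$. They satisfy
$$
\kappa^j\le\Delta e^{-\sqrt\ell}\le V,\qquad
\kappa^{2j}\theta_j\asymp\frac\Delta{\sqrt\ell\,\log N}.
$$
In particular $L\theta_j\gg\beta c\,e^{2\sqrt\ell}/\sqrt\ell\to\infty$, so $(*)$ applies. At most
$\eta K/L$ blocks are exceptional for more than half of these $j$. Every other block has
$$
\Sigma(B_i)\gg\sqrt\ell\cdot\frac L{V^2}\cdot\frac{\Delta}{\sqrt\ell\,\log N}\gg\frac\beta c .
$$

{\bf Case 2.} $\kappa>e$. Let $j$ be the least integer with $\kappa^j\ge V$. By (\ref{stirling}),
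$L\theta_j\asymp\beta c^{-1/\log\kappa}$. For small $c$ we may apply $(*)$. The non-exceptional
blocks then have $\Sigma(B_i)\gg\beta c^{-1/\log\kappa}$.

In both cases it remains to take $c$ small enough.
\cqfd

We now choose the parameters. Let $J$ be a large integer, and take $c$, $V$, $L$ from Lemma
\ref{rich} with $\beta=J^{-3}$ and $\eta=J^{-2}$. Group the blocks into consecutive cells of $J$
blocks each. The interval $[1,N/m]$ contains $T_m=\lfloor N/(mJL)\rfloor$ complete cells, and
$$
T:=\sum_{m\le N^{1/10}}\lambda(m)T_m\ge\frac{ZN}{2JL}.
$$

Fix one point in each block. For $1\le i$ and $i+2\le i'\le J$, define a family $\FF_{i,i'}$ as
follows. For each $m\le N^{1/10}$ and each of its $T_m$ cells, take the pair $(m,(n,n'])$, where $n$
and $n'$ are the points in the $i$-th and $i'$-th blocks of the cell. The interval $(n,n']$
contains the $(i+1)$-th block. By Lemmas \ref{anti} and \ref{rich},
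$$
\sum_{\FF_{i,i'}}\lambda(m)\,\E\Phi_{m,I}(a)\le(\eta J+C\eta^{1/2})\,T\le CT/J .
$$
The right-hand side in Proposition \ref{unif} is at most $(CJ^2\beta+4J^{-2}+o(1))T\le CT/J$.
So, outside an event of probability $q_N=J^2\exp(-N^{1/5})$,
\begin{equation}\label{pairs}
\sum_{\FF_{i,i'}}\lambda(m)\,\Phi_{m,I}(a)\le CT/J\qquad\hbox{for all }a,\ i,\ i' .
\end{equation}

Call $n$ \emph{low} for $m$ if $\|S_m(n)\|\le V$. Let $u_{m,r}$ be the proportion of low points
among the $J$ fixed points of the $r$-th cell. If $n<n'$ are both low, then
$\Phi_{m,(n,n']}(a)\ge e^{-2}$. At most $3J$ ordered pairs of points of a cell lie in equal or
adjacent blocks. Counting pairs of low points, we get from (\ref{pairs})
$$
\sum_{m,r}\lambda(m)u_{m,r}^2\le\frac{3T}J
+\frac{2e^2}{J^2}\sum_{i,i'}\sum_{\FF_{i,i'}}\lambda(m)\Phi_{m,I}(a)\le\frac{CT}J .
$$
Hence $\sum_{m,r}\lambda(m)u_{m,r}\le CTJ^{-1/2}$.

Next we choose the points at random, independently of $(\xi_k)$. Let $\mu_i'$ be the uniform law
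on $B_i$. Let $\mu_i''$ be the uniform law on the primes of $B_i$, or $\mu_i''=\mu_i'$ if there are
none. The point of $B_i$ is given the law $\mu_i=(\mu_i'+\mu_i'')/2$. By Fubini's theorem and
Markov's inequality, outside a set of $(\xi_k)$ of probability $Jq_N$, the conditional probability
that (\ref{pairs}) fails is at most $1/J$. Since $\sum q_N<\infty$, we obtain almost surely, for
large $N$ and all $a$,
$$
\sum_{m\le N^{1/10}}\lambda(m)\sum_{i\le JT_m}\mu_i\{n\hbox{ low for }m\}\le CJ^{-1/2}\cdot JT .
$$
So there is $m$ for which $\sum_{i\le JT_m}\mu_i\{n\hbox{ low for }m\}\le CJ^{-1/2}K/L$, where
$K=N/m$.

For this $m$, the number of low integers up to $K$ is at most $CJ^{-1/2}K+JL$. Let $\pi_i$ be the
number of primes in $B_i$. Applying (\ref{sieve}) with $2L$ in place of $L$ gives
$\sum_{i\le JT_m}\pi_i^2\le CKL/\log^2K$. By the Cauchy--Schwarz inequality, the number of low
primes up to $K$ is at most
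$$
JL+\sum_{i\le JT_m}\pi_i\,\mu_i''\{n\hbox{ low for }m\}\le CJ^{-1/4}\frac K{\log K}.
$$
Taking $J$ large in terms of $\delta$ proves the main assertion of part a).

It remains to treat $\xi_k=\e_k$ and $a(k)=k^{-it}$. We replace $\lambda$ by the indicator of
$m=1$, so that $Z=1$. It is enough to check that Proposition \ref{unif} still holds for these
sequences. We use the single window $W=[1,N]$ and the class
${\cal B}=\{k\mapsto zk^{-it}:|z|\le J,\ t\in\R\}$. The products $\e'_{1,I}\e_k$, $k\in I$, are
independent Rademacher variables, and deleting terms does not increase an expected supremum. So
(\ref{LW}) gives, in place of (\ref{EU}),
$$
\E U_W\le\frac{2J}V\,\E\sup_t|D_N(t)|\le\frac{CJN}{V\log N}.
$$
By bounded differences, $\PP\{U_W>\E U_W+N^{9/10}\}\le\exp(-N^{4/5}/2)$. The rest of the argument
is unchanged, and it now produces $m=1$.
\cqfd

{\bf Proof of the upper bound.} Greedy choices of $f(p)$ were explored for the unweighted problem
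in the Polymath5 project. With random signs such a rule can be analysed, by a Lyapunov function.
Write $S(n)=\sum_{k\le n}\e_kd(k)f(k)$ and define recursively
$$
f(p)=-\e_p\sgn S(p-1),\qquad\hbox{where }\sgn0=1 .
$$
If $k$ is not prime, $f(k)$ is determined by $\e_1,\dots,\e_{k-1}$. Therefore the products
$\tilde\e_k=\e_kf(k)$, for $k$ not prime, are independent Rademacher variables.

Let $A\ge1$ be a large constant, and put $V=A\Delta$ and $G(u)=\min\{u,u^2/V\}$. Let $\gamma=1$ if
$\kappa\le e$, and $\gamma=1/\log\kappa$ otherwise. We claim that
\begin{equation}\label{G}
\sum_{k\le N}G(d(k))\le CA^{-\gamma}\frac N{\log N}.
\end{equation}
For $\kappa\le e$ this follows from the classical bound
$\sum_{k\le N}d(k)^2\le CN(\log N)^{\kappa^2-1}$, see \cite[Chapter III.3]{Te}.

Let $\kappa>e$. Write $k=qk'$, with $q$ squarefull and $k'$ squarefree and prime to $q$. Then
$G(d(k))\le d(q)^2G(\kappa^{\omega(k')})$. The terms with $q>\sqrt N$ or $k'=1$ contribute
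$O(N^{4/5})$. By the Hardy--Ramanujan inequality, for $q\le\sqrt N$ and $j\ge0$,
$$
\#\{k'\le N/q:\ \omega(k')=j+1\}\le\frac{CN}{q\log N}\,\frac{(\ell+C_0)^j}{j!},
$$
with an absolute constant $C_0$. The sum of $d(q)^2/q$ over squarefull $q$ converges. So the other
terms contribute at most
$$
\frac{CN}{\log N}\sum_{j\ge0}v_j,\qquad v_j=G(\kappa^j)\frac{(\ell+C_0)^j}{j!}.
$$
Let $j_1\sim e\kappa\ell$ be the least integer with $\kappa^{j_1}\ge V$. The ratio $v_{j+1}/v_j$ is
at most $1/e+o(1)$ for $j\ge j_1$, and at least $\kappa/e-o(1)$ for $j\le j_1-2$. Also
$v_{j_1-1}\asymp v_{j_1}$. Hence $\sum v_j\le Cv_{j_1}$, and $v_{j_1}\le CA^{-\gamma}$ by
(\ref{stirling}). This proves (\ref{G}).

Let $\psi(s)=(V^2+s^2)^{1/2}$. Since $|\psi'|\le1$ and $0\le\psi''\le1/V$, we have
$\psi(s+u)\le\psi(s)+\psi'(s)u+2G(|u|)$. At a prime $p$, the step of $S$ equals
$-\kappa\sgn S(p-1)$. Summing over all steps and using $\psi(S(N))\ge\psi(0)$, we find
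$$
\kappa\sum_{p\le N}|\psi'(S(p-1))|\le
\sum_{k\le N,\ k\ {\rm not\ prime}}\psi'(S(k-1))\,d(k)\,\tilde\e_k+2\sum_{k\le N}G(d(k)).
$$
The first sum on the right is a martingale with increments $O(N^{1/20})$. By Azuma's inequality and
the Borel--Cantelli lemma, it is almost surely at most $N^{2/3}$ for large $N$. Call a prime
$p\le N$ \emph{high} if $|S(p-1)|>V$. For such a prime $|\psi'(S(p-1))|\ge2^{-1/2}$, so
\begin{equation}\label{high}
\#\{\hbox{high primes}\}\le CA^{-\gamma}\pi(N).
\end{equation}
For large $A$ this is the assertion about primes.

We pass to the integers. Put $L=\lfloor V\log N\rfloor$. Call a positive integer $x\le N-L$
\emph{calm} if
$$
\pi(x+L)-\pi(x)\le AV\qquad\hbox{and}\qquad
\max_{h\le L}\Big|\sum_{x<k\le x+h,\ k\ {\rm not\ prime}}\tilde\e_kd(k)\Big|\le AV .
$$
The first condition fails for at most $L\pi(N)/(AV)\le CN/A$ values of $x$. By Kolmogorov's
inequality, the second fails with probability at most
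$$
\sum_{x<k\le x+L}\min\Big\{1,\frac{d(k)^2}{A^2V^2}\Big\}\le\frac1{AV}\sum_{x<k\le x+L}G(d(k)).
$$
By (\ref{G}), the expected number of such failures is at most $CN/A$. Changing one $\tilde\e_k$
changes their number by at most $L$. By bounded differences, almost surely for large $N$, all but
$CN/A$ of the integers $x$ are calm.

Let $Y(x)$ be the number of primes in $(x,x+L]$ that are not high. If $x$ is calm and $Y(x)>0$,
then $|S(x)|\le V+(1+\kappa)AV$, which is (\ref{upper}). By (\ref{high}) and the prime number
theorem, $\sum_xY(x)\ge(1-CA^{-\gamma})NL/\log N$. With (\ref{sieve}) and the Cauchy--Schwarz
inequality, this shows that $Y(x)>0$ for at least $(1/4-CA^{-\gamma})N$ values of $x$. For large
$A$, at least $N/5$ of them are calm.

Finally, let $\kappa\ge1$, so that $L\ge A\log^2N-1$. The Riemann hypothesis implies Selberg's
estimate
$$
\sum_{x\le N}\Big(\sum_{x<p\le x+L}\log p-L\Big)^2\le CNL\log^2N,
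$$
see \cite{S,SV}. So all but $CN/A$ of our intervals $(x,x+L]$ contain at least $L/(2\log N)$
primes. By (\ref{high}), at most $CA^{-\gamma}N$ of them contain that many high primes. Hence
$Y(x)>0$ with at most $CA^{-\gamma}N$ exceptions, and we conclude by taking $A$ large.
\cqfd

\section{Other results}

We now keep only a sparse set of indices. Following \cite{F}, call a set $R$ of positive integers
\emph{good} if
$$
\sup_{m,n}\Big|\sum_{k\le n,\ k\in R}a(mk)\Big|=\infty
$$
for every complex sequence $a$ of modulus one. Let $R$ contain each $k$ independently, with
probability $\rho_k$. By an argument of Kolountzakis \cite[Theorem 1.8]{F}, $R$ is almost surely
good if $\rho_k$ decreases and $\sum_k\rho_k^r=\infty$ for every $r$. Frantzikinakis
\cite[Problem 4]{F} asks whether this remains true for $\rho_k=k^{-\alpha}$, $0<\alpha\le1$.

The answer is yes for $\alpha<1$ and no for $\alpha=1$. The exact threshold involves
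$$
\LL(k)=\exp\sqrt{\log k\,\log\log k}.
$$
This is the scale that also governs the Rudin--Shapiro problem for Dirichlet polynomials
\cite{KQ,LW1}. As there, it comes from balancing the number of small primes against the density of
the integers composed of them.

\begin{thm}\label{t2}
Assume that $\rho_k>0$ is non-increasing and tends to $0$, and that $M(k)=k\rho_k$ is
non-decreasing. Put $\Lambda=\limsup_{k\to\infty}\log M(k)/\log\LL(k)$.

a) If $\Lambda=\infty$, then $R$ is almost surely good.

b) If $\Lambda<\infty$, then almost surely there is a completely multiplicative $f$ with values
$\pm1$ whose partial sums along $R$ are bounded. In particular $R$ is not good.
\end{thm}

Let $P^+(k)$ be the largest prime factor of $k$, and call $k$ $y$-smooth if $P^+(k)\le y$. By
\cite{CEP}, the number of $x^{1/u}$-smooth integers up to $x$ is
\begin{equation}\label{cep}
x\,u^{-u+o(u)}\qquad(u\to\infty,\ u\le\sqrt{\log x}).
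\end{equation}
We write $\LL=\LL(N)$. The assumptions give $\rho_k\,k/k'\le\rho_{k'}\le\rho_k$ for $k\le k'$.

\medskip
{\bf Proof of a).} By the Fourier reduction \cite[Proposition 2.5]{F}, $R$ is good provided that
$$
\sup_n\int_\MM\Big|\sum_{k\le n,\ k\in R}\chi(k)\Big|^2\,d\nu(\chi)=\infty
$$
for every probability measure $\nu$ on $\MM$. So it suffices to show, for each integer $r\ge1$,
that almost surely there are intervals $I_1,\dots,I_Q$ with
\begin{equation}\label{goal}
\frac1Q\sum_{i\le Q}\Big|\sum_{k\in R\cap I_i}\chi(k)\Big|^2\ge\frac r5
\qquad\hbox{for all }\chi\in\MM .
\end{equation}

Let $N$ tend to infinity through values with $M(N)\ge\LL^{r+4}$. If $M(N)\le\sqrt N$, put $y=\LL$
and $\vartheta=1/\LL$. Otherwise put $y=N^{1/5}$ and let $\vartheta$ be a small absolute constant.
In both cases $(N,2N]$ contains at least $\vartheta N$ integers that are $y$-smooth. In the second
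case this is Dickman's theorem. In the first, (\ref{cep}) gives $N\LL^{-1/2+o(1)}$ such integers up
to $N$, and multiplication by powers of $2$ maps them into $(N,2N]$ with multiplicity $O(\log N)$.
In both cases, moreover,
\begin{equation}\label{par}
\vartheta/\rho_N\to\infty,\qquad M(N)\,\vartheta^{r+1}/y^2\to\infty .
\end{equation}

Cut $(N,2N]$ into intervals of length $h=\lfloor1/\rho_N\rfloor$ and discard the remainder. At
least $\vartheta M(N)/4$ of these intervals contain $s\ge\vartheta h/4$ smooth integers. Call such
an interval $I$ \emph{active} if $R\cap I$ has exactly $r$ elements, all of them $y$-smooth. Since
$s\to\infty$, this has probability at least
$$
\binom sr(\rho_N/2)^r(1-\rho_N)^h\ge c_r\vartheta^r .
$$
These events are independent. By (\ref{par}), the number $Q$ of active intervals exceeds $y^2$ with
probability tending to $1$.

Condition on the family of active intervals. The sets $R\cap I$ remain independent. Within $I$, the
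ratio $\rho_k/(1-\rho_k)$ is constant up to a factor $1+o(1)$. So, up to such a factor, $R\cap I$
is distributed as a uniform $r$-subset $F$ of the $s$ smooth integers of $I$. For $\chi\in\MM$,
expanding the square gives
$$
\E\Big|\sum_{k\in F}\chi(k)\Big|^2\ge r-\frac{r(r-1)}{s-1}=r-o(1).
$$
By Hoeffding's inequality, for a fixed $\chi$, the average in (\ref{goal}) over the active
intervals is below $r/4$ with probability at most $\exp(-Q/(8r^2))$.

This average depends only on the values $\chi(p)$, $p\le y$. Moving each of them by at most $1/N$
changes it by $o(1)$. So it is enough to consider $(7N)^y$ functions $\chi$. Since
$(7N)^y\exp(-y^2/(8r^2))\to0$, the probability of (\ref{goal}) tends to $1$. Hence (\ref{goal})
holds almost surely for some $N$.
\cqfd

{\bf Proof of b).} Choose $B\ge1$ such that $M(k)\le\LL(k)^B$ for large $k$. Put $b=2B+1$,
$\gamma=1/(5b)$, and
$$
{\cal E}=\{k\ge3:\ P^+(k)\le\LL(k)^b\}.
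$$
Here $N$ runs through the large powers of $2$, so that every negative power of $\LL$ is summable.
Call $k\in R$, $k>1$, \emph{free} if $P^+(k)$ divides $k$ only once and divides no smaller element
of $R$.

Let $k\in(N,2N]\setminus{\cal E}$. The probability that $P^+(k)$ divides a smaller element of $R$
is at most $\sum_{j\le2N}M(2N)/(jP^+(k))\le C\LL^{B-b}\log N$. Also, at most $CN\LL^{-b}$ of these
$k$ are divisible by $P^+(k)^2$. So the expected number of non-free elements of
$R\setminus{\cal E}$ in $(N,2N]$ is at most $C\LL^{-1}\log N$. Almost surely, all large elements of
$R\setminus{\cal E}$ are free.

Next let $I\subset(N,4N]$ be an interval of length at least $\sqrt N$, and put $y=\LL(4N)^b$. Each
element of ${\cal E}\cap I$ has a $y$-smooth divisor $q\in(\sqrt N/y,\sqrt N]$. Each such $q$ has at
most $2|I|/q$ multiples in $I$. Summing over $q$ with the help of (\ref{cep}), we get
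\begin{equation}\label{dens}
\#({\cal E}\cap I)\le|I|\,\LL^{-1/(4b)+o(1)}\le|I|\,\LL^{-\gamma}.
\end{equation}
Fix an integer $r>2(B+1)/\gamma$. We distinguish two cases.

\smallskip
{\bf Case 1.} $M(N)\le\LL^{\gamma/2}$. By (\ref{dens}), $R\cap{\cal E}$ meets $(N,2N]$ with
probability at most $\LL^{-\gamma/2}$.

\smallskip
{\bf Case 2.} $M(N)>\LL^{\gamma/2}$. Cover $(N,3N]$ by consecutive intervals of length
$\lceil\LL^{\gamma/4}/\rho_N\rceil\ge\sqrt N$. There are at most $3\LL^B$ of them, and they lie in
$(N,4N]$. In each, the expected number of elements of $R$ is at least $\LL^{\gamma/4}/4$, while
that of $R\cap{\cal E}$ is at most $\LL^{-\gamma/2}$. By Chernoff's bound, an interval has fewer
than $4r$ elements of $R$ with probability at most $\exp(-c\LL^{\gamma/4})$. It has $r$ or more
elements of $R\cap{\cal E}$ with probability at most $\LL^{-r\gamma/2}$. So with probability
$1-O(1/\LL)$ neither happens in any interval. In that event, any $4r$ consecutive elements of $R$
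starting in $(N,2N]$ lie in two adjacent intervals, and fewer than $2r$ of them belong to
${\cal E}$.

\smallskip
We apply the Borel--Cantelli lemma. Consider a string of $4r$ consecutive large elements of $R$. Its
first member in ${\cal E}$, if there is one, lies in a range $(N,2N]$ of Case 2. Hence, almost
surely, more than half of the members of every such string are free.

Now run through $R$ in increasing order. On reaching $k$, give the value $1$ to each prime factor
of $k$ that has no value yet, with one exception. If $k$ is free, choose $f(P^+(k))=\pm1$ so that
$f(k)$ is opposite in sign to the current sum. Primes that are never met get the value $1$.

Split the large elements of $R$ into strings of length $4r$. If the sum has modulus at least $4r$
at the start of a string, then each free member lowers the modulus by $1$, and each other member
raises it by at most $1$. So the modulus is smaller at the end of the string. If it is below $4r$
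at the start, it is below $8r$ at the end. The sums are therefore bounded.
\cqfd

\end{document}
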